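# Dimensionality Reduction to the Plane has a Sharp Wasserstein Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Lui, Ding, Huang and McCann evaluate a dimensionality reduction (DR) map by the $L_2$-Wasserstein distance between the relevant neighbourhood of a query and the set retrieved for it. For Lipschitz maps from an $n$-ball to $\mathbb R^m$, they prove a worst-case lower bound of order $\varepsilon^{m/n}$, where $\varepsilon$ is the normalized retrieval radius. We ask what the best map actually achieves, and show that the exponent $m/n$ is never attained. For $m=1$ the optimal order is $\varepsilon^{1/(n+2)}$. For maps to the plane it is $\varepsilon^{(2n-2)/(n^2+2n-2)}$. The planar lower bound holds for all Lipschitz maps when $n\ge17$, and for every $n\ge3$ when preimages of circles have volume zero. For $m\ge3$ we give upper and lower bounds that do not match. We also prove a waist inequality for the moment of inertia, which shows that a small Wasserstein measure costs worst-case precision.

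## 1 Introduction

A retrieval system built on a DR map $f$ answers a query $x$ with the set $f^{-1}(V)$, where $V$ is the ball of radius $r_V$ around $y=f(x)$. The ideal answer is the ball $U$ of radius $r_U$ around $x$. Lui et al. [1] proposed to score the answer by the Wasserstein distance $W_2(\mathbb P_U,\mathbb P_{f^{-1}(V)})$ between the two uniform distributions.

Let $f:B_R^n\to\mathbb R^m$ be $L$-Lipschitz, with $m<n$, and put
$$\varepsilon=\frac{r_V}{LR}.$$
Theorem 4 of [1] finds a fiber on which this score is at least of order $R\varepsilon^{m/n}$, provided $r_U$ is small. Its proof has two steps. The waist inequality [2, 3] produces a retrieved set of volume at least of order $R^n\varepsilon^m$. The iso-Wasserstein inequality then shows that a round ball has the best score among sets of that volume. Each step is sharp, but the extremal set is a long cylinder in the first and a ball in the second.

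This raises a question that does not seem to have been studied. *How round can a single DR map make all of its retrieved sets, and what is the best worst-case score?*

Our first result is that the two steps are never sharp together: the exponent $m/n$ can be lowered for all $n>m$. Our main result determines the exponent for maps to the line and, under a nondegeneracy condition when $n<17$, for maps to the plane, the usual target in visualization. The planar exponent is
$$\frac{2n-2}{n^2+2n-2}.$$
For $n=3$ this is $4/13$, against $2/3$ in [1]. We fix the dimensions and let $\varepsilon\to0$. The tightness remark in [1] concerns the different limit $n\to\infty$.

On the technical side, we replace the waist inequality by the van Kampen–Flores theorem, applied to a random complex in the domain. It forces two distant simplices to collide under $f$, while concentrated retrieved sets make such a collision unlikely. The planar bound needs a further observation: neighbouring retrieved sets overlap, so their barycenters usually move slowly. The matching maps are built from nested space-filling tubes.

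### 1.1 Notations

Throughout, $1\le m<n$, the ball $B_R^n$ is closed, and $V=B_{r_V}(y)$ is open. Positive constants $c,C$ depend only on $n$ and $m$, and $\asymp$ means equality up to such constants. **All statements assume $0<\varepsilon\le\varepsilon_0(n,m)$.**

For a set $S$ of positive volume, $\mathbb P_S$ is its uniform distribution and $\operatorname{Var}(S)$ is the mean squared distance to its barycenter. The distribution $\mathbb P_U$ is within Wasserstein distance $r_U$ of the point mass at $x$, so
$$\sqrt{\operatorname{Var}(S)}-r_U\ \le\ W_2(\mathbb P_U,\mathbb P_S)\ \le\ \big(\mathbb E_{u\sim\mathbb P_S}|u-x|^2\big)^{1/2}+r_U. \tag{1}$$
The quantity bounded in Theorem 4 of [1] is the *worst-case Wasserstein measure*
$$\mathcal W(f)=\sup_{y\in f(B_R^n)}\ \inf_{x\in f^{-1}(y)}W_2(\mathbb P_U,\mathbb P_{f^{-1}(V)}).$$
The points $y$ supplied by our theorems may depend on $r_V$.

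## 2 Precision and the Wasserstein measure

Recall that $\text{Precision}^f(U,V)=\mathrm{Vol}_n(f^{-1}(V)\cap U)/\mathrm{Vol}_n(f^{-1}(V))$. Our first theorem finds one retrieved set on which volume and variance cannot both be small.

**Theorem 1 (Waist Inequality for the Moment of Inertia).** *For every $L$-Lipschitz $f:B_R^n\to\mathbb R^m$ there is $y\in f(B_R^n)$ with*
$$\mathrm{Vol}_n(f^{-1}(V))\cdot\operatorname{Var}(f^{-1}(V))\ \ge\ cR^{n+2}\varepsilon^m.$$
*Consequently, for all $x\in f^{-1}(y)$ and $r_U>0$,*
$$\text{Precision}^f(U,V)\le C\Big(\frac{r_U}{R}\Big)^n\varepsilon^{-m}\left(\frac{W_2(\mathbb P_U,\mathbb P_{f^{-1}(V)})+r_U}{R}\right)^2.$$

The proof is in Appendix B. Orthogonal projection, scaled by $L$, shows that the order in the first inequality is optimal for all $n>m$.

**Remark 1.** Without its last factor, the second inequality is the precision bound of [1, Theorem 2], up to a constant. That factor shows that the two objectives conflict. Take $r_U=r_V/L$. The projection has precision at least $c\varepsilon^{n-m}$ at every query. A map with $\mathcal W(f)\le\eta R$ has a query with precision at most $C(\eta+\varepsilon)^2\varepsilon^{n-m}$.

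## 3 The optimal Wasserstein measure

### 3.1 Lower bound in every dimension

**Theorem 2 (Wasserstein Lower Bound).** *Put*
$$k=\lfloor m/2\rfloor,\qquad \gamma=\frac{2k}{n-k+2},\qquad \alpha=\frac{m-\gamma}{n+2-\gamma}.$$
*For every $L$-Lipschitz $f:B_R^n\to\mathbb R^m$ there is $y\in f(B_R^n)$ with $\operatorname{Var}(f^{-1}(V))\ge cR^2\varepsilon^{2\alpha}$. In particular,*
$$\mathcal W(f)\ge cR\varepsilon^\alpha-r_U.$$

Since $\alpha\le m/(n+2)<m/n$, this improves the bound of [1] by a power of $\varepsilon$ in every pair of dimensions. The proof is in Appendix B.

### 3.2 Upper bound

We say that $f$ *has no ties* if $\{x:|f(x)-y|=r_V\}$ has volume zero for every $y$. By the coarea formula, this holds whenever the differential of $f$ has rank $m$ almost everywhere.

**Theorem 3 (Wasserstein Upper Bound).** *Put*
$$\theta=\frac{n-m}{n-m+2},\qquad \beta=\frac{1-\theta^m}{3-\theta^m}.$$
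*For each $\varepsilon$ there is an $L$-Lipschitz map $f:B_R^n\to\mathbb R^m$ with no ties such that*
$$\mathcal W(f)\le CR\varepsilon^\beta+r_U.$$

We sketch the case $m=2$, $R=L=1$; the proof is in Appendix C. One coordinate of $f$ records position along a folded tube of width $s$. The other resolves the cross-sections by a tube of width $\delta\ll s$. Each retrieved set then has a core of diameter about $\delta$.

To keep $f$ Lipschitz, we must interpolate across the tube walls. The fine walls occupy a fraction $v_1=(\varepsilon/\delta)(s/\delta)^{n-2}$ of the volume and cause errors of size $s$. The coarse walls occupy a fraction $v_2=(\varepsilon/\delta)s^{2-n}$ and cause errors of size $1$. We spread both kinds evenly over the retrieved sets. Solving $v_1s^2=v_2=\delta^2$ gives $\delta=\varepsilon^\beta$.

### 3.3 Maps to the line and to the plane

For $m=1$ we have $\alpha=\beta=1/(n+2)$. For $m=2$ a gap remains between $\alpha=2/(n+3)$ and $\beta=(2n-2)/(n^2+2n-2)$. The next theorem closes it.

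**Theorem 4 (Sharp Lower Bound in the Plane).** *Let $n\ge3$ and let $f:B_R^n\to\mathbb R^2$ be $L$-Lipschitz. Assume that $n\ge17$ or that $f$ has no ties. Then there is $y\in f(B_R^n)$ with*
$$\sqrt{\operatorname{Var}(f^{-1}(V))}\ \ge\ cR\,\varepsilon^{\frac{2n-2}{n^2+2n-2}}.$$

The proof is in Appendix D. In outline, place a random copy of the graph $K_5$ in the ball. The images of two disjoint edges meet at some $y$, and one of the edges is far from the barycenter of $f^{-1}(V)$. The other edge must either meet the tail of $f^{-1}(V)$ or pass near its barycenter. Small variance makes the first event unlikely. For the second, we show that the barycenters encountered along the first edge can be covered by few small balls.

Theorem 4 of [1] assumes that $r_U$ is at most a quantity of order $R\varepsilon^{m/n}$. In that whole range, $r_U$ is negligible in our bounds, so (1) and Theorems 2–4 give the following.

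**Corollary 1 (Optimal Order).** *Let $r_U\le CR\varepsilon^{m/n}$. Over $L$-Lipschitz maps,*
$$\inf_f\mathcal W(f)\asymp R\,\varepsilon^{\frac1{n+2}}\quad(m=1),\qquad \inf_f\mathcal W(f)\asymp R\,\varepsilon^{\frac{2n-2}{n^2+2n-2}}\quad(m=2,\ n\ge17).$$
*Over $L$-Lipschitz maps with no ties, the second formula holds for all $n\ge3$.*

**Remark 2.** For $m\ge3$ our exponents differ, but they are close when $n\gg m$. For fixed $m$,
$$\frac m\alpha=n+2+\frac{2\lfloor m/2\rfloor}{m}+O(1/n),\qquad \frac m\beta=n+m+1+O(1/n).$$

## 4 Relation to waist inequalities and space-filling maps

A continuous DR map has a fiber of large volume [2, 3] and a fiber of large diameter [5]. Neither fact gives our variance bounds, because most of a retrieved set may sit in one small ball. The maps of Theorem 3 behave in this way. To our knowledge, [1] contains the only earlier lower bound on $\mathcal W(f)$.

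Our topological input is the van Kampen–Flores theorem, in the form given by Blagojević, Frick and Ziegler [6]. Averaging a topological obstruction over many subconfigurations is a classical device in the study of crossing numbers [7]. Here it is combined with second moment bounds on the retrieved sets.

Alpert and Guth [4] make most fibers of a map small by confining the large fibers to thin collars. Our construction also uses collars, but it must control the Lipschitz constant and every retrieved set. Folding a source along a curve is the idea behind Shannon–Kotel'nikov mappings in analog communication [8], where the usual constraint is on power and the error is averaged. Sharp Hölder maps from squares onto cubes were recently constructed in [9, 10]. Those maps go in the opposite direction and do not supply a Lipschitz DR map.

## 5 Conclusions

Volume alone never gives the correct order of the worst-case Wasserstein measure at small retrieval radii. We found the correct order for maps to the line and, under the hypotheses of Theorem 4, for maps to the plane. Two cases remain open: the exponent for $m\ge3$, and whether ties can improve a planar map when $3\le n\le16$. Theorems 2 and 3 bound the answer in both.

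## A Van Kampen–Flores theorem and random simplices

In all proofs we rescale so that $R=L=1$ and $r_V=\varepsilon$. Write $B=B_1^n$ and $|X|=\mathrm{Vol}_n(X)$. Let $X\oplus t$ be the set of points of $B$ at distance less than $t$ from $X$.

**Theorem 5 (van Kampen–Flores, [6, Theorem 6.6]).** *Let $m\ge1$. For every continuous map from the $(m+2)$-simplex to $\mathbb R^m$, there are two disjoint faces, of dimensions $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, whose images intersect.*

Since $n\ge m+1$, we can fix $m+3$ interior points of $B$, any $m+2$ of which are affinely independent. Choose random vertices independently and uniformly from small fixed balls around these points. Call an ordered pair $(A,A')$ *admissible* if $A$ and $A'$ are simplices spanned by disjoint sets of these vertices, with dimensions $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ in either order. The two simplices of an admissible pair are independent.

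If the balls are small enough, there is a constant $\rho>0$ such that every edge has length at least $4\rho$ and every admissible pair is at distance at least $4\rho$. By Theorem 5, every outcome has a *collision*: an admissible pair with points $x\in A$ and $x'\in A'$ such that $f(x)=f(x')$. Any point of $B$ is at distance at least $2\rho$ from $x$ or from $x'$.

**Lemma 1 (Hitting Probability).** *Let $A$ be one of the random simplices, of dimension $r$. For $X\subset B$ and $0<t\le1$,*
$$\Pr(A\text{ meets }X)\le Ct^{-r}|X\oplus t|.$$
*In particular, $A$ meets a given ball of radius $s$ with probability at most $Cs^{n-r}$.*

*Proof.* Let $A(w)$ be the point with barycentric coordinates $w$. For fixed $w$, some coordinate is at least $1/(r+1)$, so $A(w)$ has density at most $C$. The expected measure of $\{w:A(w)\in X\oplus t\}$ is therefore at most $C|X\oplus t|$. The map $w\mapsto A(w)$ is $C$-Lipschitz, so this measure is at least $ct^r$ whenever $A$ meets $X$. Apply Markov's inequality. For a ball take $t=s$; the case $s>1$ is trivial. ∎

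For $y\in f(B)$, let $S_y=f^{-1}(B_\varepsilon(y))$. Denote its volume by $\mu(y)>0$, its barycenter by $b(y)$, and its moment of inertia by
$$I(y)=\int_{S_y}|u-b(y)|^2\,du=\mu(y)\operatorname{Var}(S_y).$$
These functions are Borel. The events below are projections of Borel sets, and hence measurable.

Let $\{y_a\}$ be a maximal subset of $f(B)$ with mutual distances at least $\varepsilon/4$. Write $S_a,\mu_a,b_a,I_a$ for the values at $y_a$. The sets $S_a$ have bounded overlap, so
$$\sum_a\mu_a\le C. \tag{2}$$
The relatively open sets $X_a=f^{-1}(B_{\varepsilon/4}(y_a))$ cover $B$. Put $T_a=X_a\oplus\varepsilon/4$. Since $f$ is $1$-Lipschitz, $T_a\subset S_y$ for every $y\in f(X_a)$. For such $y$ and any $s\ge\varepsilon$, Lemma 1 and Chebyshev's inequality give
$$\Pr(A\text{ meets }X_a)\le C\varepsilon^{-r}\mu(y), \tag{3}$$
$$\Pr\big(A\text{ meets }X_a\setminus B_s(b(y))\big)\le C\varepsilon^{-r}I(y)/s^2. \tag{4}$$
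Adding the probability of meeting $B_s(b(y))$ gives
$$\Pr(A\text{ meets }X_a)\le C\big(s^{n-r}+\varepsilon^{-r}I(y)/s^2\big). \tag{5}$$

## B Proofs of Theorems 1 and 2

The two points of a collision lie in a common $X_a$. After exchanging the simplices if necessary, $|x-b_a|\ge2\rho$. A union bound, independence and (4) give
$$1\le C\sum_{(A,A')}\sum_a\varepsilon^{-\dim A}\,I_a\,\Pr(A'\text{ meets }X_a), \tag{6}$$
where the outer sum runs over the boundedly many admissible pairs.

*Proof of Theorem 1.* We have $\dim A+\dim A'=m$. By (6), (3) and (2),
$$1\le C\varepsilon^{-m}\sum_aI_a\mu_a\le C\varepsilon^{-m}\max_aI_a.$$
This is the first assertion. The second follows from (1) and $\text{Precision}^f(U,V)\le|U|/\mu(y)$. ∎

*Proof of Theorem 2.* Let $\delta^2=\max_a\operatorname{Var}(S_a)$. At least three quarters of $S_a$ lies within $2\delta$ of $b_a$. Hence
$$\mu_a\le C\delta^n,\qquad I_a\le\delta^2\mu_a\le C\delta^{n+2}. \tag{7}$$
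The previous proof now gives $\delta\ge c\varepsilon^{m/(n+2)}\ge\varepsilon$.

Let $r=\dim A'\ge k$, and choose $s=\delta(\delta/\varepsilon)^{r/(n-r+2)}\ge\varepsilon$. Then $s^{n-r}=\varepsilon^{-r}\delta^{n+2}/s^2$, so (5) yields
$$\Pr(A'\text{ meets }X_a)\le C\varepsilon^{-r}\delta^n(\varepsilon/\delta)^{2r/(n-r+2)}\le C\varepsilon^{-r}\delta^n(\varepsilon/\delta)^\gamma.$$
Insert this in (6) and use $\sum_aI_a\le C\delta^2$. We obtain $\delta^{n+2-\gamma}\ge c\varepsilon^{m-\gamma}$, that is, $\delta\ge c\varepsilon^\alpha$. The bound on $\mathcal W(f)$ follows from (1). ∎

## C Proof of Theorem 3

Put $q=n-m$. We first fold a long tube into a box.

**Lemma 2 (Folded Tube).** *Let $K\ge2$ and $1/s$ be positive integers. There is a continuous surjection*
$$\Theta:[0,K^q]\times[0,s]^q\to[0,1]\times[0,Ks]^q$$
*with the following properties.*

1. *It maps the cubes $[js,(j+1)s]\times[0,s]^q$ by $C$-bi-Lipschitz homeomorphisms onto the cubes of the $s$-grid in the target, using each once.*
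2. *Its first coordinate satisfies $|\Theta_1(t,z)-t/K^q|\le s$.*
3. *If a point has several preimages, or lies in $[0,1]\times\partial[0,Ks]^q$, then all its preimages lie in the wall $[0,K^q]\times\partial[0,s]^q$.*

*Proof.* Order the grid cubes layer by layer in the first coordinate, sweeping back and forth so that consecutive cubes share a facet. Each cube then has an entry facet and a different exit facet. For the first entry and the last exit, use facets on which the first coordinate is $0$ and $1$. The *door* of a facet is the concentric $q$-cube of half its side length.

For each ordered pair of distinct facets of $[0,1]^{1+q}$, fix a piecewise linear self-homeomorphism of this cube that sends $\{0\}\times[0,1]^q$ and $\{1\}\times[0,1]^q$ by similarities onto the two doors. It exists by the disc theorem [11, Chapter 3]: two disjoint parametrized PL $q$-discs in a PL $q$-sphere can be carried to any other two by a PL homeomorphism, provided orientations agree. Apply this on the boundary, with suitably oriented similarities, and extend by coning.

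Use rescaled copies of these finitely many maps on successive cubes. Precompose each with a symmetry of $[0,s]^q$ so that it agrees with its predecessor on their common face. This gives property 1. Each layer has $K^q$ cubes, which gives property 2. A point off the wall is sent to the interior of a cube or to the relative interior of a door, which gives property 3. ∎

In particular, $\Theta$ is $C$-Lipschitz and changes volumes by bounded factors.

**Parameters.** Recall that $\theta=q/(q+2)$. Define $N$ by $\varepsilon=N^{-(q+2)(3-\theta^m)/2}$. For $1\le i\le m$ set
$$K_i=\lfloor N^{\theta^{i-1}}\rfloor,\quad \delta=\frac1{K_1\cdots K_m},\quad s_i=\delta K_1\cdots K_i,\quad \lambda=\frac\varepsilon\delta,\quad v_i=\lambda K_i^q,$$
and put $s_0=\delta$. Then $s_m=1$, each $1/s_i$ is an integer, and
$$s_i/\delta\asymp N^{(q+2)(1-\theta^i)/2},\qquad \delta\asymp\varepsilon^\beta,\qquad \lambda\asymp N^{-(q+2)}.$$
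Since $q\theta^{i-1}=(q+2)\theta^i$, we get
$$v_is_i^2\asymp\delta^2. \tag{8}$$
In particular, $v_i\to0$ as $\varepsilon\to0$.

**Proposition 1 (Nested Tubes).** *For $0\le i\le m$ there is a $C$-Lipschitz map*
$$F_i:[0,1]^i\times[0,s_i]^q\to\prod_{l\le i}[0,v_l],$$
*of rank $i$ almost everywhere, with the following properties.*

*(a) $F_i(x,z)=(v_1x_1,\dots,v_ix_i)$ whenever $z\in\partial[0,s_i]^q$.*

*(b) Every $y$ in the target has a preimage $p$ such that $|p_l-y_l/v_l|\le s_i$ for $l\le i$, and*
$$\mathrm{Vol}\{\|F_i-y\|_\infty<\varepsilon/m\}\ge c\delta^{i+q},\qquad \int_{\{\|F_i-y\|_\infty<\varepsilon\}}|u-p|^2\,du\le C\delta^{i+q+2}.$$

*Proof.* For $i=0$ the target is a point and the domain is a cube of side $\delta$, so the claim holds. Note also that the integral bound in (b) implies that its domain of integration has volume at most $C\delta^{i+q}$.

*Construction.* Suppose $F_{i-1}$ is given. Write $s=s_{i-1}$, $K=K_i$, $v=v_i$ and $w=vs$, and take $\Theta$ from Lemma 2. By property 2,
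$$|\lambda t-v\Theta_1(t,z)|\le w.$$
Let $d(z)$ be the distance from $z$ to $\partial[0,s]^q$. Call $\{d\ge w\}$ the *interior part* and $\{d<w\}$ the *collar*.

Let $\pi:[0,s]^q\to[0,s]^q$ project to the nearest point of $[w,s-w]^q$ and then dilate that cube onto $[0,s]^q$. It is $2$-Lipschitz and sends the collar to the boundary. Let $g(t,z)$ be the median of the three numbers
$$v\Theta_1(t,z)-d(z),\qquad \lambda t,\qquad v\Theta_1(t,z)+d(z).$$
Then $g$ is $C$-Lipschitz and lies between $\lambda t$ and $v\Theta_1$, hence in $[0,v]$. It equals $\lambda t$ on the interior part and $v\Theta_1$ on the wall. For $x\in[0,1]^{i-1}$ define
$$F_i\big(x,\Theta(t,z)\big)=\big(F_{i-1}(x,\pi(z)),\ g(t,z)\big).$$
On the wall, the right side is $(v_1x_1,\dots,v_{i-1}x_{i-1},v\Theta_1)$. By property 3, $F_i$ is well defined and satisfies (a). It is $C$-Lipschitz over each closed grid cube, and therefore on its convex domain.

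On the interior part, $F_i$ has rank $i$ almost everywhere by induction. On the collar, its first $i-1$ coordinates are $v_lx_l$. Split the collar into $2q$ pieces according to the nearest facet. Along segments normal to that facet, the functions $v\Theta_1\pm d$ are monotone, with slope at least $1-Cv\ge1/2$ in absolute value. Thus $\nabla g\ne0$ almost everywhere, and the rank is $i$ on the collar too.

Now fix $y=(y',y_i)$. Let $p'=(x',z')$ be the point given by (b) for $y'$. Choose $z''\in[w,s-w]^q$ with $\pi(z'')=z'$, and put
$$p=\big(x',\Theta(y_i/\lambda,z'')\big).$$
Then $F_i(p)=y$ and $|p_i-y_i/v|\le s$. We verify the two estimates in the coordinates $(x,t,z)$.

*The interior part.* Here the condition $\|F_i-y\|_\infty<\varepsilon$ splits into
$$\|F_{i-1}(x,\pi(z))-y'\|_\infty<\varepsilon,\qquad |t-y_i/\lambda|<\delta,$$
and likewise with $\varepsilon/m$ and $\delta/m$. The map $\pi$ is a dilation by a factor in $[1,2]$ on this part. The volume lower bound therefore follows by induction. The distance to $p$ is at most $C(|(x,\pi(z))-p'|+\delta)$, so this part contributes at most
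$$C\delta\,(\delta^{i+q+1}+\delta^2\delta^{i+q-1})\le C\delta^{i+q+2}$$
to the integral.

*The collar.* Consider collar points with $\|F_i-y\|_\infty<\varepsilon$. For $l<i$ they satisfy $|x_l-y_l/v_l|<\varepsilon/v_l=\delta K_l^{-q}$. Thus $x$ lies in a box of volume at most
$$C\delta^{i-1}(\delta/s)^q.$$
Since $|g-\lambda t|\le w$, they also satisfy $|t-y_i/\lambda|\le(w+\varepsilon)/\lambda\le2K^qs$. Hence $|\Theta_1-y_i/v|\le3s$, and all these points lie within $Cs_i$ of $p$.

It remains to bound the volume of the possible $(t,z)$. Where $g=\lambda t$, it is at most $C\delta ws^{q-1}=Cv\delta s^q$. Where $g=v\Theta_1\pm d$, the slope bound shows that each normal segment contributes length at most $C\varepsilon$. That part has volume at most $CK^qs\cdot s^{q-1}\varepsilon=Cv\delta s^q$.

The collar points therefore have total volume at most $Cv\delta^{i+q}$. By (8), they contribute at most $Cvs_i^2\delta^{i+q}\le C\delta^{i+q+2}$ to the integral. ∎

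*Proof of Theorem 3.* The domain of $F_m$ is $[0,1]^n$. The Euclidean ball of radius $\varepsilon$ around $y$ lies between the two cubes in (b). Its preimage therefore has mean squared distance at most $C\delta^2$ from the point $p\in F_m^{-1}(y)$.

Fix a bi-Lipschitz homeomorphism $\Phi:B\to[0,1]^n$. The Lipschitz constant of $F_m\circ\Phi$ is at most some $C_*$ independent of $\varepsilon$. Run the construction with $C_*\varepsilon$ in place of $\varepsilon$, and set $f=F_m\circ\Phi/C_*$. This map is $1$-Lipschitz and has rank $m$ almost everywhere. Since $\Phi$ changes distances and volumes by bounded factors, (1) gives $\mathcal W(f)\le C\varepsilon^\beta+r_U$. ∎

## D Proof of Theorem 4

We use the notation of Appendix A with $m=2$, so admissible pairs consist of two edges. Let $\kappa\in(0,1)$ be a small constant, chosen last. Define $\omega$, $\delta$, $s$ and $\ell$ by
$$\varepsilon=\omega^{n^2+2n-2},\qquad \delta=\kappa\,\omega^{2n-2},\qquad s=\omega^{n-2},\qquad \ell=s\varepsilon/\delta. \tag{9}$$
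Constants $c,C$ do not depend on $\kappa$, and $\varepsilon$ is small in terms of $\kappa$. Thus $\varepsilon\ll\delta\ll s\ll1$ and $\varepsilon\ll\ell\ll1$. Suppose, for a contradiction, that
$$\operatorname{Var}(S_y)\le\delta^2\qquad\text{for all }y\in f(B).$$

### D.1 Local behaviour of barycenters

Write $j\sim a$ if $|y_j-y_a|<2\varepsilon$. Each $a$ has boundedly many such neighbours. Put $M_a=\sum_{j\sim a}\mu_j$. For $x\in X_a$, the set $S_{f(x)}$ is covered by the $S_j$ with $j\sim a$. Together with (2) and the argument for (7), this gives a constant $C_1$ such that
$$\mu(f(x))\le M_a\le C_1\delta^n,\qquad \sum_aM_a\le C.$$
Let $a(x)$ be the first index with $x\in X_a$, and define
$$\varphi(x)=b(f(x)),\qquad e(x)=|x-\varphi(x)|,\qquad \tau(x)=\delta\left(\frac{M_{a(x)}}{\mu(f(x))}\right)^{1/2}\ge\delta.$$
If $f$ has no ties, then $\varphi$ is continuous by dominated convergence. In general $\tau$ bounds its jumps.

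**Lemma 3 (Local Estimates).**

*(i) There is a constant $C_0$ such that every $x$ has an index $j(x)\sim a(x)$ and a neighbourhood on which $|\varphi-b_{j(x)}|\le C_0\tau(x)$.*

*(ii) For $t>0$ and $\sigma\ge\varepsilon$, the set $Z=\{x\in X_a:\mu(f(x))\le t,\ e(x)\ge\sigma\}$ satisfies $|Z\oplus\varepsilon/4|\le16\delta^2t/\sigma^2$. Hence a random edge meets $Z$ with probability at most $C\delta^2t/(\sigma^2\varepsilon)$.*

*Proof.* (i) Put $y=f(x)$ and $a=a(x)$. Some $j\sim a$ has $|S_y\cap S_j|\ge c\mu(y)$. Let $x'$ be close to $x$ and put $y'=f(x')$. Then $x'\in X_a$. Since retrieval balls are open, Fatou's lemma gives $|S_{y'}\cap S_j|\ge c\mu(y)/2$. Integrate
$$|b(y')-b_j|^2\le2|u-b(y')|^2+2|u-b_j|^2$$
over $u\in S_{y'}\cap S_j$. The result is $\frac c2\mu(y)|b(y')-b_j|^2\le4\delta^2M_a$, as required.

(ii) We have $Z\oplus\varepsilon/4\subset T_a$, so we may assume that $|T_a|>16\delta^2t/\sigma^2$ and $Z\ne\emptyset$. Let $\bar u$ be the barycenter of $T_a$. For $x\in Z$, the inclusion $T_a\subset S_{f(x)}$ gives
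$$\int_{T_a}|u-\bar u|^2\,du+|T_a|\,|\bar u-\varphi(x)|^2=\int_{T_a}|u-\varphi(x)|^2\,du\le\delta^2t.$$
Thus $|\bar u-\varphi(x)|\le\sigma/4$, and every point of $Z\oplus\varepsilon/4$ is at distance at least $\sigma/2$ from $\bar u$. Apply Chebyshev's inequality and then Lemma 1. ∎

### D.2 Covering the barycenters along an edge

Put $t_0=C_1\delta^{n+2}/s^2$. Call $x$ *heavy* if $\mu(f(x))\ge t_0$. Heavy points have $\tau(x)\le s$. For a random edge $A$, let
$$G(A)=\{\varphi(x):x\in A\text{ is heavy and }e(x)\ge2\rho\}.$$

**Lemma 4 (Covering Lemma).** *The set $G(A)$ can be covered by balls of radius $Cs$ whose expected number is at most*
$$C\frac{\delta^3}{s\varepsilon}+C\,(s\delta)^{(n-1)/2}\frac{s^4}{\delta^{n+4}}.$$
*If $f$ has no ties, the second term can be omitted.*

*Proof.* We introduce three random variables.

First, let $\Lambda$ be the length of $\{x\in A:e(x)\ge\rho\}$. Summing Lemma 3(ii) over $a$, with $t=M_a$, gives $|\{e\ge\rho\}|\le C\delta^2$. Each point of $A$ has bounded density, so
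$$\mathbb E\Lambda\le C\delta^2. \tag{10}$$

Second, let $\mathcal P$ be the set of pairs $(a,i)$, with $i\ge0$, for which some $x\in A$ has
$$a(x)=a,\qquad e(x)\ge\rho,\qquad 2^i\delta\le\tau(x)<2^{i+1}\delta.$$
Put $H=\sum_{(a,i)\in\mathcal P}2^i\delta$. Such an $x$ has $\mu(f(x))\le4^{-i}M_a$. By Lemma 3(ii),
$$\mathbb EH\le C\sum_a\sum_{i\ge0}2^i\delta\,\frac{\delta^24^{-i}M_a}{\varepsilon}\le C\frac{\delta^3}\varepsilon. \tag{11}$$

Third, call an index $a$ *exceptional* if both of the following hold:

- $\varphi$ is discontinuous at some $x$ with $a(x)=a$ and $\tau(x)\ge\rho/(4C_0)$;
- $y_a$ is within $2\ell$ of the image of a heavy point.

Let $D$ be the number of exceptional $a$ such that $A$ meets $X_a$. If $f$ has no ties, then $D=0$. In general, at most $C/t_0$ indices $a$ have a heavy point in $X_a$. Since the $y_a$ are $\varepsilon/4$-separated in the plane, the number of exceptional indices is at most
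$$C(\ell/\varepsilon)^2/t_0\le Cs^4/\delta^{n+4}.$$
The point $x$ in the first condition has $I(f(x))\le\delta^2\mu(f(x))\le C\delta^4M_a$. Apply (5) with radius $\sqrt{s\delta}$ and sum over the exceptional indices:
$$\mathbb ED\le C(s\delta)^{(n-1)/2}\frac{s^4}{\delta^{n+4}}+C\frac{\delta^3}{s\varepsilon}. \tag{12}$$

Put $h=C_0s$. We may assume $\ell+6h\le\rho/2$. Take a maximal subset $G_0\subset G(A)$ with mutual distances greater than $20h$. By (10)–(12), it suffices to prove
$$\#G_0\le C(\Lambda/\ell+H/s+D). \tag{13}$$
For each $g\in G_0$, choose a heavy $x_g\in A$ with $\varphi(x_g)=g$ and $e(x_g)\ge2\rho$. Let $J_g\subset A$ be a segment of length $\ell$ with endpoint $x_g$, ordered starting from $x_g$.

**Case 1: $|\varphi-g|\le4h$ throughout $J_g$.** Then $e\ge\rho$ on $J_g$. These segments are disjoint for different $g$, so this case occurs at most $\Lambda/\ell$ times.

In the remaining cases, let $x^*$ be the infimum of the points of $J_g$ at which $|\varphi-g|>4h$. Since $\tau(x_g)\le s$, Lemma 3(i) shows that $x^*\ne x_g$. Moreover,
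$$|\varphi-g|\le4h\quad\text{and}\quad e\ge3\rho/2\qquad\text{on }[x_g,x^*). \tag{14}$$

**Case 2: $\tau\le s$ throughout $[x_g,x^*]$.** Lemma 3(i) at $x^*$ gives $|\varphi(x^*)-g|\le6h$, so $e(x^*)\ge\rho$. Every $x\in[x_g,x^*]$ therefore determines a pair $(a(x),i)\in\mathcal P$. Assign to $x$ the closed ball with center $b_{j(x)}$ and radius $C_02^{i+1}\delta\le2h$. This ball contains the image under $\varphi$ of a neighbourhood of $x$, and it lies within $10h$ of $g$.

The neighbourhoods cover the connected segment $[x_g,x^*]$. The neighbourhood of $x^*$ contains a point at which $|\varphi-g|>4h$. So a chain of distinct, successively intersecting assigned balls joins $g$ to a point at distance more than $4h$. Their diameters sum to at least $4h$.

Different $g$ use different balls, and each pair in $\mathcal P$ gives boundedly many balls. This case therefore occurs at most $CH/s$ times.

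**Case 3: $\tau>s$ somewhere on $[x_g,x^*]$.** Recall that $\tau(x_g)\le s$. Near the infimum of the points with $\tau>s$, we can choose $u\in[x_g,x^*]$ and $u'\in[x_g,x^*)$ such that
$$\tau(u)>s,\qquad \tau(u')\le s,\qquad |u-u'|<\varepsilon.$$
By (14) and Lemma 3(i), $|g-b_{j(u')}|\le5h$, so the index $j(u')$ determines $g$. Also $|y_{j(u')}-y_{a(u)}|<4\varepsilon$. Each index therefore occurs as $a(u)$ for boundedly many $g$.

If $e(u)\ge\rho$, the index $a(u)$ contributes at least $s/2$ to $H$. If $e(u)<\rho$, then (14) forces $u=x^*$, and $\varphi$ has oscillation at least $\rho/2$ at $u$. Lemma 3(i) then gives $\tau(u)\ge\rho/(4C_0)$. Since $|y_{a(u)}-f(x_g)|\le2\ell$, the index $a(u)$ is exceptional. This case therefore occurs at most $C(H/s+D)$ times, which proves (13). ∎

### D.3 Counting collisions

*Proof of Theorem 4.* Every outcome has a collision $x\in A$, $x'\in A'$. Its two points lie in a common $X_a$ and satisfy $\varphi(x)=\varphi(x')$. After exchanging the edges if necessary, $e(x)\ge2\rho$. We fix the ordered pair $(A,A')$ and bound the probability of such a collision.

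First consider collisions in which $x$ is not heavy or $e(x')\ge s$. By Lemma 3(ii), the edge $A$ contains a point of $X_a$ with $e\ge2\rho$ with probability at most $C\delta^2M_a/\varepsilon$. If $X_a$ contains a point that is not heavy, then $A'$ meets $X_a$ with probability at most $Ct_0/\varepsilon$, by (3). For every $a$, Lemma 3(ii) bounds the probability that $A'$ contains a point of $X_a$ with $e\ge s$ by $C\delta^2M_a/(s^2\varepsilon)\le Ct_0/\varepsilon$. By independence, these collisions have total probability at most
$$C\sum_a\frac{\delta^2M_a}\varepsilon\cdot\frac{t_0}\varepsilon\le C\frac{\delta^{n+4}}{s^2\varepsilon^2}.$$

In every other collision, $A'$ passes within distance $s$ of $G(A)$. Condition on $A$. By Lemma 1, each ball in the cover of Lemma 4 contributes probability at most $Cs^{n-1}$.

Summing over the admissible pairs gives
$$1\le C\frac{\delta^{n+4}}{s^2\varepsilon^2}+C\frac{s^{n-2}\delta^3}\varepsilon+C\frac{s^{n+3}(s\delta)^{(n-1)/2}}{\delta^{n+4}}.$$
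Substituting (9), we obtain
$$1\le C\kappa^{n+4}+C\kappa^3+C\kappa^{-(n+9)/2}\,\omega^{(n^2-17n+8)/2}.$$
Choose $\kappa$ so that the first two terms sum to at most $1/2$. If $f$ has no ties, the third term is absent. If $n\ge17$, its exponent of $\omega$ is positive, so it is less than $1/2$ for small $\varepsilon$. In both cases we have a contradiction. Hence some $y\in f(B)$ satisfies
$$\sqrt{\operatorname{Var}(S_y)}>\delta=\kappa\,\varepsilon^{(2n-2)/(n^2+2n-2)}.\qquad∎$$
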